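\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\newcommand{\ep}{\varepsilon}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title[Spectral deconvolution and Bessel processes]{Exact minimax asymptotics for Gaussian spectral deconvolution via multivariate Bessel processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how well the starting point of a Bessel process of type A with $N\to\infty$ particles can be recovered from one observation, for any fixed multiplicity and any fixed time in the mean-field scaling. At an initial distribution $\mu$, the locally minimax error per particle is $(\frac{\pi^2}{8}\int\rho\,d\mu+o(1))/\log N$, where $\rho$ is the conformal radius of Biane's domain. For the logarithmic derivative of the characteristic polynomial at a nonreal point, the optimal exponent of $N$ is a harmonic measure of this domain. Processes of type B give analogous formulas for the covariance spectrum of real Gaussian data, if the ratio of dimension and sample size has a limit in $]0,1[$ and the spectrum lies in some $[0,R]$. Here the lower bounds are proved at distributions on $[0,R/2]$.
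\end{abstract}

\maketitle

\section{Introduction}

Multivariate Bessel processes describe $N$ Brownian particles on the line whose repulsion is governed by a root system. For special multiplicities they are the eigenvalues or singular values of matrix Brownian motions. We consider the root systems $A_{N-1}$ and $B_N$ for $N\to\infty$.

For $A_{N-1}$ and a multiplicity $\beta>0$, the state space is $C_N^A:=\{x\in\R^N:\ x_1\ge\ldots\ge x_N\}$, and we use the scaling
\begin{equation}\label{A}
dX_{s,i}=\frac{dB_{s,i}}{\sqrt{\beta N}}+\frac1N\sum_{j\ne i}\frac{ds}{X_{s,i}-X_{s,j}},\qquad X_0=x.
\end{equation}
For $\beta=1/2,1,2$, the vector $X_t$ is the spectrum of a self-adjoint matrix with eigenvalues $x$ after the addition of Gaussian orthogonal, unitary, or symplectic noise.

For $B_N$ we need the singular values of a real $N\times n$ Brownian matrix with $n>N$, divided by $\sqrt n$. They satisfy
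\begin{equation}\label{B}
dX_{s,i}=\frac{dB_{s,i}}{\sqrt n}+\frac1{2n}\Bigl(\sum_{j\ne i}\Bigl(\frac1{X_{s,i}-X_{s,j}}+\frac1{X_{s,i}+X_{s,j}}\Bigr)+\frac{n-N}{X_{s,i}}\Bigr)ds.
\end{equation}

Let $\chi_x(z):=\prod_i(z-x_i)$ and $\mu_x:=\frac1N\sum_i\delta_{x_i}$. Kornyik, Voit, and Woerner \cite{KVW} built martingales for Bessel processes from the elementary symmetric polynomials $e_k$. For \eqref{A}, their result says that $\exp(\frac{s}{2N}\partial_z^2)\chi_{X_s}(z)$ is a martingale for every $\beta$. A single observation $X_t$ thus gives unbiased estimators of all $e_k(x)$, and these numbers determine $x$. We ask how much of this information can really be extracted, in the following two situations.

\smallskip
\emph{Case A.} We fix $\beta,t>0$. The parameter $x\in C_N^A$ is arbitrary, and we observe $X_t$.

\emph{Case B.} We fix $R>0$ and assume $\gamma_N:=N/n\to\gamma\in\,]0,1[$. The parameter is $x\in C_N^A\cap[0,R]^N$. We observe the eigenvalues of the sample covariance matrix of $n$ independent centered real Gaussian vectors whose covariance has the eigenvalues $x$.
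\smallskip

The answer is given by conformal invariants. For a finite measure $\lambda$ on $\R$ put
$$G_\lambda(z):=\int\frac{\lambda(da)}{z-a},\qquad \kappa_\lambda(z):=\int\frac{\lambda(da)}{|z-a|^2},\qquad \Lambda[\lambda]:=\{z\in\C:\ \kappa_\lambda(z)>1\}.$$
This open set goes back to Biane \cite{Bi}. It has the form $\{|\Im z|<v(\Re z)\}$ with $v^2\le\lambda(\R)$, so its components are simply connected. For a probability measure $\mu$ let
$$\Lambda_\mu:=\Lambda[t\mu]\quad\text{in case A},\qquad \Lambda_\mu:=\Lambda[\gamma a^2\mu(da)]\quad\text{in case B}.$$
Let $\theta$ map each component conformally onto the strip $\{|\Im z|<1\}$, with $\theta$ real and increasing on the real axis. For $a\in\R$ and $z$ in the upper half-plane $\C^+$ we define
\begin{equation}\label{inv}
\rho_\mu(a):=\frac{4}{\pi\theta'(a)},\qquad \omega_\mu(z):=\Im\theta(z),\qquad \mathcal C(\mu):=\frac{\pi^2}{8}\int\rho_\mu\,d\mu,
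\end{equation}
with $\rho_\mu:=0$ and $\omega_\mu:=1$ outside $\Lambda_\mu$. Thus $\rho_\mu$ is the conformal radius, and $\omega_\mu(z)$ is the probability that a planar Brownian motion from $z$ leaves $\Lambda_\mu$ before it hits $\R$. An index $\mu_x$ is abbreviated to $x$; for instance $G_x=\chi_x'/(N\chi_x)$.

Let $d(x,y):=\frac1N\sum_i|x_i-y_i|$, which is the Wasserstein distance of $\mu_x$ and $\mu_y$. Our main results are Theorems \ref{mainA} and \ref{mainB}. They give, for fixed $z\in\C^+$, estimators $\hat x$ and $\hat G$ with
\begin{equation}\label{upper}
\E_x\,d(\hat x,x)\le\frac{\mathcal C(\mu_x)+o(1)}{\log N},\qquad \E_x|\hat G-G_x(z)|\le N^{-\omega_x(z)+o(1)}
\end{equation}
uniformly in the parameter $x$. They also show that no estimator beats the constant $\mathcal C(\mu)$ or the exponent $\omega_\mu(z)$ uniformly on a weak neighborhood of $\mu$. Here $\mu$ is arbitrary in case A and supported in $[0,R/2]$ in case B. For example, the optimal error near the identity covariance (with $R\ge2$) is asymptotic to $\pi^2\sqrt\gamma/(8\log N)$. We make no claim about computational efficiency.

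The lower bounds rest on a converse to the martingale identities. We call two sequences of parameters $x=x^N$, $y=y^N$ \emph{matched at $\mu$} if $\mu_x\to\mu$ weakly, all their coordinates lie in a compact interval $I\subset\Lambda_\mu$, and $\chi_y/\chi_x\to1$ uniformly outside a compact set $K\subset\Lambda_\mu$. We prove that the laws of the observations for matched parameters merge in total variation. Consequently, for starting points in such an interval, only logarithmically many of the martingales of \cite{KVW} carry information. Corollary \ref{number} gives their number with the sharp constant.

Consistent estimators in case B are due to El Karoui \cite{EK} and Ledoit and Wolf \cite{LW}, and the bounds of Kong and Valiant \cite{KV} give the error $O(\log\log N/\log N)$. For case A with classical $\beta$, upper bounds based on subordination in a half-plane appear in \cite{M,T}. Spectra of quantum states are treated in \cite{BST}, and a related indistinguishability question for deformed Gaussian orthogonal ensembles in \cite{ChL}. We know of no earlier exact constants or exponents in either case.

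Several of our tools are borrowed. These are the method of characteristics \cite{HL}, the coupling of two processes through one Brownian motion \cite{BEYY}, a holomorphic observable of their difference \cite{Bo}, a maximum principle in the spirit of \cite{BY}, and the barrier argument of \cite{MSS}. For sharp constants obtained from best approximation in a sequence model see \cite{CaL}.

Section 2 contains the deterministic part of the argument for both cases. Case A is treated in Section 3 and case B in Section 4. We write $L:=\log N$, and $c,C$ denote positive constants independent of $N$. An event holds with overwhelming probability (w.o.p.) if its complement has probability $O(N^{-D})$ for every $D$.

We close the introduction with the known facts on \eqref{A} and \eqref{B} which we need.

\begin{theorem}\label{basic}
Both equations have unique strong solutions for all starting points in the closed Weyl chamber, and each drift term is almost surely integrable on finite time intervals. For two solutions with the same Brownian motion, the Euclidean distance $|X_s-Y_s|$ is nonincreasing. If $\sigma$ is the coefficient of $dB$, the transition kernels satisfy
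\begin{equation}\label{TV}
\|P_s(x,\cdot)-P_s(y,\cdot)\|_{TV}\le\frac{|x-y|}{2\sigma\sqrt s}.
\end{equation}
\end{theorem}

For the first statement see \cite{CeL,D}. The second holds because the drift is the gradient of a concave function. The third follows by the coupling of \cite{ATW}: add to $Y$ a drift of size $|x-y|/s$ directed towards $X$ until the two meet. They meet by time $s$, the change of measure has relative entropy at most $|x-y|^2/(2\sigma^2s)$, and Pinsker's inequality applies.

\section{Cauchy transforms and conformal maps}

Let $\lambda$ be a finite measure, $\kappa:=\kappa_\lambda$, and $\Phi(z):=z+b_0+G_\lambda(z)$ with a real constant $b_0$. A direct computation and the Cauchy--Schwarz inequality give $|G_\lambda|^2\le\lambda(\R)\kappa$ and
\begin{equation}\label{Phi}
\Im\Phi(z)=(1-\kappa(z))\Im z,\qquad |\Phi(z)-\Phi(z')|\ge\bigl(1-\sqrt{\kappa(z)\kappa(z')}\bigr)|z-z'|.
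\end{equation}
By \cite{Bi}, $v$ is continuous, and $\Phi$ maps $\{\Im z\ge v(\Re z)\}$ homeomorphically onto $\C^+\cup\R$, conformally in the interior. We denote the inverse by $\Psi$. Again by Cauchy--Schwarz, the derivative of $1/\kappa$ with respect to $(\Im z)^2$ is at least $1/\lambda(\R)$. Hence
\begin{equation}\label{shift}
\kappa(z)\le\frac{\lambda(\R)}{\lambda(\R)+\delta^2}\qquad\text{if }\Im z\ge v(\Re z)+\delta.
\end{equation}
Moreover, $\kappa_\lambda(z)$ is lower semicontinuous in $(\lambda,z)$. So every compact subset of $\Lambda[\lambda]$ has a neighborhood which lies in $\Lambda[\lambda']$ for all $\lambda'$ weakly close to $\lambda$.

\begin{lemma}\label{geo}
Let $\lambda$ live on a compact interval $I$, let $\lambda(\R)\le1/c_0$, and let $\Lambda[\lambda]$ contain the $c_0$-neighborhood of $I$. Then $\Lambda[\lambda]\cap\R$ is an interval $]\xi^-,\xi^+[$, and there is $c=c(c_0)>0$ with the following properties.
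\begin{enumerate}
\item If $w\in\C^+$ has distance at most $\Im w/c_0$ from $[\Phi(\xi^-),\Phi(\xi^+)]$, then $\Im\Psi(w)\ge c\sqrt{\Im w}$.
\item Let $\tilde\Phi$ belong to a measure $\tilde\lambda\le\lambda$. If $z$ is within distance $c$ of $\{\kappa\le1-c_0\}$, then $\tilde\Phi(z)$ has distance at least $c$ from $[\tilde\Phi(\xi^-),\tilde\Phi(\xi^+)]$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\kappa$ is monotone on both components of $\R\setminus I$. Outside the $c_0/2$-neighborhood of $I$ it is Lipschitz, and it equals $1$ on $\partial\Lambda[\lambda]$.

For (1), let $z:=\Psi(w)$, and let $\Phi(z')$ with $z'\in\partial\Lambda[\lambda]$ be the point of the interval nearest to $w$. Then $1-\kappa(z)\le C|z-z'|$, and \eqref{Phi} gives $(1-\kappa(z))^2\le C\Im w$. Now use $\Im z=\Im w/(1-\kappa(z))$.

In (2), each point of the interval is $\tilde\Phi(z')$ with $z'\in\overline{\Lambda[\lambda]}$ and $\kappa_{\tilde\lambda}(z')\le1$. For small $c$ we have $\kappa(z)\le1-c_0/2$, so $|z-z'|$ is bounded below. We apply \eqref{Phi} to $\tilde\Phi$.
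\end{proof}

Let $F_x$ be the distribution function of $\mu_x$, and put
$$U_{x,y}(z):=\frac1N\log\frac{\chi_y(z)}{\chi_x(z)}=\int\frac{F_y(a)-F_x(a)}{z-a}\,da,\qquad\text{so that } U_{x,y}'=G_y-G_x.$$
For matched sequences we always assume that $K$ contains $I$ and, with each point, the segment to its conjugate. Since $U_{x,y}$ is holomorphic off $I$ and vanishes at $\infty$, the condition $\chi_y/\chi_x\to1$ then means $NU_{x,y}\to0$. Up to a small enlargement of $K$, this is equivalent to $N(G_y-G_x)\to0$. In particular $\mu_y\to\mu$ and $|x-y|^2=o(N)$.

We call two parameters \emph{$\delta$-close} if
$$|G_x(z)-G_y(z)|\le N^{-1+\delta}\qquad\text{whenever }\Im z\ge\min(v_x,v_y)(\Re z)+\delta.$$
The next result turns a confidence set of $\delta$-close parameters into estimators.

\begin{proposition}\label{recover}
Fix $\ep,H>0$ and $z\in\C^+$. There is $\delta>0$ such that the following holds for large $N$. Let $\mathcal S\ne\emptyset$ be a set of parameters such that
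\begin{enumerate}
\item[(a)] any $x,y\in\mathcal S$ are $\delta$-close and satisfy $d(x,y)\le H$;
\item[(b)] for each $y\in\mathcal S$ there is a Borel set $E\subset\R$ of Lebesgue measure at most $HL^8$ with $\int_{\R\setminus E}|F_x-F_y|\le HL^{-2}$ for all $x\in\mathcal S$.
\end{enumerate}
Then there are $\hat x\in C_N^A$ and $y\in\mathcal S$ such that, for all $x\in\mathcal S$,
$$d(\hat x,x)\le(\mathcal C(\mu_x)+\ep)/L,\qquad |G_y(z)-G_x(z)|\le N^{-\omega_x(z)+\ep}.$$
\end{proposition}

\begin{proof}
It suffices to obtain errors $O(\ep)$. Choose $y\in\mathcal S$ with $\mathcal C(\mu_y)\le\mathcal C(\mu_x)+\ep$ for all $x\in\mathcal S$. Let $x\in\mathcal S$ and $f:=G_y-G_x$. For $\delta'\ge\delta$, the function $f(\cdot+\ii\delta')$ is bounded by $2/\delta$ on $\C^+$ and by $N^{-1+\delta}$ on $\C^+\setminus\Lambda_y$. The two-constants theorem gives
\begin{equation}\label{two}
|f(\zeta+\ii\delta')|\le2\delta^{-1}N^{-(1-\delta)\omega_y(\zeta)}\qquad(\zeta\in\C^+,\ \delta'\ge\delta),
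\end{equation}
and the same holds with $\omega_x$. This bounds $f$ on the ray $z+\ii[\delta,\infty[$. Seen from $z$ in the half-plane $\{\Im\zeta>\Im z/2\}$, this ray has harmonic measure tending to $1$ as $\delta\to0$. Another application of the two-constants theorem proves the second claim.

\emph{Step 1: A bound near the real axis.} The function $\rho:=\rho_y$ is bounded uniformly in $y$, and it is $4$-Lipschitz by the theorems of Koebe and Bieberbach. We claim that for $h$ small in terms of $\ep$, and then for $\delta$ small in terms of $h$,
\begin{equation}\label{line}
|U_{x,y}(a+\ii h)|\le C\exp\Bigl(-\frac{4hL}{\pi(\rho(a)+2\ep)}\Bigr)\qquad(a\in\R).
\end{equation}
If $\rho(a)>0$, then $\Im\theta$ is harmonic and bounded by $1$ in the disc of radius $\rho(a)/4$ about $a$. Hence $\omega_y(a+\ii s\rho(a))\ge4s/\pi-Cs^2$ for $s\le1/8$, with an absolute constant $C$. We take $s=(h-\delta)/(\rho(a)+\ep)$. Then \eqref{two} shows that $|f(a+\ii r)|$ is bounded by the right side of \eqref{line} for all $r\ge h$. This also holds if $\rho(a)=0$, since then $\omega_y=1$ above $a$. For $r\ge1+\sup v_y$ we have in addition $|f(a+\ii r)|\le\min(N^{-1/2},Hr^{-2})$, whose integral is $O(N^{-1/4})$. Integration over $r\ge h$ proves \eqref{line}.

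\emph{Step 2: The kernel.} There is a real entire function of exponential type $1$ at $L^1$-distance $\pi/2$ from $\mathbf 1:=1_{[0,\infty[}$; see \cite{V}. Schwartz functions are dense among the integrable functions with Fourier support in $[-1,1]$. Hence there is a real function $A$ with $\|A-\mathbf 1\|_1<\pi/2+\ep$ such that $A'$ is a Schwartz function with Fourier support in $[-1,1]$. In particular $|A'(\zeta)|\le Ce^{|\Im\zeta|}$. Let $A_L$ have the limits $0,1$ at $-\infty,+\infty$ and a derivative proportional to $A'(u)e^{-u^2/L}$. Put
$$\tau(b):=\frac{4L}{\pi(\rho(b)+4\ep)},\qquad \hat F(b):=\int A_L\bigl(\tau(b)(b-a)\bigr)\,\mu_y(da)\quad(b\in E),$$
and $\hat F:=F_y$ outside $E$.

Fix $b\in E$, and let $\tau:=\tau(b)$ and $\varphi(\zeta):=\tau A_L'(\tau(b-\zeta))$. Replacing $\mu_y$ by $\mu_x$ changes $\hat F(b)$ by $\int\varphi\,(F_x-F_y)$. By Cauchy's formula on the lines $\R\pm\ii h$, this is at most
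$$\frac1\pi\int|\varphi\,U_{x,y}|(a+\ii h)\,da,\qquad\text{where }|\varphi(a+\ii h)|\le C\tau e^{\tau h+\tau^2(h^2-(a-b)^2)/L}.$$
The ratio $\tau/L$ lies between positive constants which do not depend on $h$. For $|a-b|\le\ep/4$ we have $\rho(a)\le\rho(b)+\ep$. By \eqref{line}, the total exponent is then at most $-(ch-Ch^2)L$, with $c,C$ independent of $h$. For $|a-b|>\ep/4$ and small $h$, it is at most $-\tau^2(a-b)^2/(2L)$. We now fix a small $h$ and then $\delta$. The change in $\hat F(b)$ is then $O(N^{-c})$, and its integral over $E$ is $o(1/L)$.

The functions $A_L-\mathbf 1$ decay rapidly, uniformly in $L$, and $L/\tau$ is Lipschitz. The substitution $b=a+u/\tau(a)$ and dominated convergence therefore give, uniformly in $a$ and $y$,
$$\int|A_L-\mathbf 1|\bigl(\tau(b)(b-a)\bigr)\,db=\frac{\|A-\mathbf 1\|_1+o(1)}{\tau(a)}.$$
We integrate against $\mu_x$ and use (b) to obtain
\begin{equation}\label{L1}
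\|\hat F-F_x\|_1\le\frac{\pi^2}{8L}\Bigl(\int\rho\,d\mu_x+O(\ep)\Bigr).
\end{equation}

\emph{Step 3: Rearrangement.} For $0<p<1$ let $q(p):=\int(1_{\{\hat F(b)<p\}}-1_{\{b<0\}})\,db$, and let $\hat x_i$ be the mean of $q$ over $]\frac{N-i}N,\frac{N-i+1}N[$. With $F_x$ in place of $\hat F$, the function $q$ equals $x_i$ on this interval. Fubini's theorem thus gives $d(\hat x,x)\le\|\hat F-F_x\|_1$.

Since \eqref{L1} holds for all $x\in\mathcal S$, including $y$, we get $d(x,y)=O(1/L)$. As $\rho$ is Lipschitz, we may replace $\mu_x$ by $\mu_y$ on the right of \eqref{L1}. The choice of $y$ finishes the proof.
\end{proof}

For the lower bounds we use two interlacing lattices in the coordinate $\theta$.

\begin{proposition}\label{pairs}
Let $V$ be a weak neighborhood of a probability measure $\mu$, where $\mu$ lives on $[0,R/2]$ in case B. Let $\ep>0$ and $z\in\C^+$. For each of the two inequalities
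$$d(x,y)\ge(2\mathcal C(\mu)-\ep)/L,\qquad |G_x(z)-G_y(z)|\ge N^{-\omega_\mu(z)-\ep}$$
there are matched sequences of parameters which satisfy it, with $\mu_x,\mu_y\in V$, for large $N$.
\end{proposition}

\begin{proof}
Again errors $O(\ep)$ suffice. Put $\rho:=\rho_\mu$. Choose finitely many components $D_j$ of $\Lambda_\mu$, including the one which contains $z$ if there is one, and a smooth function $0\le\psi\le1$ with compact support in $\bigcup_jD_j\cap\R$, such that $\int\psi\rho\,d\mu>\int\rho\,d\mu-\ep$. Let $\theta_j$ be the strip map of $D_j$. For a large constant $M$, the function
$$\phi_j(\alpha):=\theta_j^{-1}(M\cos\alpha)$$
is holomorphic near the strip $|\Im\alpha|\le b:=(1-\ep)/M$. The images of this strip form a compact set $K_0\subset\Lambda_\mu$.

We approximate $\mu$ weakly by a probability measure
$$\mu'=\sum_j(\phi_j)_*\bigl(q_j(\cos\alpha)1_{[0,\pi]}(\alpha)\,d\alpha\bigr)+\mu''.$$
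Here the $q_j$ are polynomials which are positive on $[-1,1]$, and the $j$-th term approximates the restriction of $\mu$ to $\phi_j([0,\pi])$. The measure $\mu''$ approximates the rest of $\mu$. It lives on a compact interval $I\supset K_0\cap\R$ and has a density bounded below there. In case B we can take $I\subset\,]0,R[$, since the function $\kappa$ of $\mu$ is at most $\gamma$ on $\R\,\setminus\,]0,R[$. The lower bound on the density gives $I\subset\Lambda_{\mu'}$. For a good approximation, $\mu'$ is an interior point of $V$, and $K_0\subset\Lambda_{\mu'}$.

Let $T\ge0$ be a Fej\'er kernel with mean $1$ and of large fixed order, and let $m:=\lceil(1+\ep)L/b\rceil$. We obtain $\mu^+$ and $\mu^-$ from $\mu'$ by multiplying each $q_j(\cos\alpha)$ by $T(m\alpha)$ and by $T(m\alpha+\pi)$ respectively. For large $N$ these are probability measures, and they tend to $\mu'$. The difference $G_{\mu^+}(\zeta)-G_{\mu^-}(\zeta)$ is a fixed linear combination of the Fourier coefficients of orders $m,3m,\ldots$ of the even periodic functions
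\begin{equation}\label{four}
\alpha\mapsto q_j(\cos\alpha)/(\zeta-\phi_j(\alpha)).
\end{equation}
It is therefore $O(e^{-bm})=O(N^{-1-\ep})$ outside any neighborhood of $K_0$.

Cut $I$ into $N$ intervals of $\mu^+$-mass $1/N$, and let $x$ consist of their barycenters. Define $y$ in the same way from $\mu^-$. These intervals have length $O(1/N)$. By Taylor's formula, the Cauchy transforms change by $O(N^{-2})$ away from $I$. Hence $x,y$ are matched at $\mu'$.

For the first inequality let $\Delta(u):=\dist(u,2\pi\mathbb Z)$ and
$$f(a):=\frac{\pi M}{4m}\,\psi(a)\rho(a)\,\Delta\bigl(m\arccos(\theta_j(a)/M)\bigr)\qquad(a\in D_j\cap\operatorname{supp}\psi),$$
with $f:=0$ elsewhere. By \eqref{inv}, $f$ is $(1+\ep)$-Lipschitz if $M$ and then $N$ are large. If the order of $T$ is large, the periodic function $\Delta\cdot(T(\cdot+\pi)-T)$ has mean at least $\pi-\ep$. Averaging over the fast variable $m\alpha$ gives
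$$(1+\ep)\,d(x,y)+O(1/N)\ge\int f\,d(\mu^--\mu^+)\ge\frac{\pi^2}{4L}\Bigl(\int\rho\,d\mu-O(\ep)\Bigr).$$

For the second inequality let first $z\in D_1$. Then $z=\phi_1(\alpha_0)$, where $M|\Im\alpha_0|\to\omega_\mu(z)<1$ as $M\to\infty$. We may thus assume $|\Im\alpha_0|<b$, and also $q_1(\cos\alpha_0)\ne0$. For $\zeta=z$, the sum of the functions \eqref{four} is a nonzero multiple of $1/(\cos\alpha_0-\cos\alpha)$ plus a function holomorphic in the strip. Hence
$$|G_x(z)-G_y(z)|\ge ce^{-m|\Im\alpha_0|}\ge N^{-\omega_\mu(z)-O(\ep)}.$$
If $z\notin\Lambda_\mu$, we arrange $G_{\mu'}'(z)\ne0$ and take $y_i:=x_i+N^{-1-\ep}$ instead.
\end{proof}

\section{Bessel processes of type A}

Let $X$ solve \eqref{A}. We put $\lambda_s:=s\mu_x$ and $\Phi_s(z):=z+sG_x(z)$, with inverse $\Psi_s$, and $g_s:=G_x\circ\Psi_s$. An upper index $y$ refers to the starting point $y$. The first two lemmas hold uniformly in $x\in C_N^A$ and in $\beta\ge\beta_0>0$.

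\begin{lemma}\label{barrier}
There is a random variable $Z\ge0$ with $\mathbb P(Z\ge r)\le CNe^{-r\sqrt N}$ such that
\begin{equation}\label{bar}
X_{s,i}\le a+\frac sN\sum_{j\ge i}\frac1{a-x_j}+Z\qquad(s\le t,\ a>x_i),
\end{equation}
and such that the mirror image of this bound holds as well. In particular, with $p_x(b):=\kappa_{\mu_x}(b+\ii)\le1$,
\begin{equation}\label{disp}
|X_{s,i}-x_i|\le(1+t)\,p_x(x_i)^{1/4}+Z.
\end{equation}
\end{lemma}

\begin{proof}
By continuity in $x$ we may assume that the $x_i$ are distinct. Let $X^\infty$ solve \eqref{A} without noise, and put $u:=X-X^\infty$ and $Z:=\sup_{s\le t}\|u_s\|_\infty$. The drift of $u_i$ is $\sum_jc_{ij}(u_j-u_i)$ with $c_{ij}=c_{ji}>0$. By It\^o's formula, $e^{-s/(2\beta)}\sum_i\cosh(\sqrt Nu_{s,i})$ is therefore a supermartingale. This gives the tail bound.

Let $k:=\frac1N\sum_{j\ge i}(a-x_j)^{-1}$. Define $a(s)>X^\infty_{s,i}$ by $\frac1N\sum_{j\ge i}r_j=k$, where $r_j:=(a(s)-X^\infty_{s,j})^{-1}$. We differentiate this equation and drop the negative terms which come from the particles with index below $i$. With all indices at least $i$,
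$$\dot a\sum_jr_j^2\le\frac1N\sum_{j\ne l}\frac{r_j^2}{X^\infty_{s,j}-X^\infty_{s,l}}=\frac1N\sum_{j\ne l}r_j^2r_l\le k\sum_jr_j^2.$$
Thus $X^\infty_{s,i}\le a+sk$, which proves \eqref{bar}. For $a=x_i+h$ with $h\le1$, Cauchy--Schwarz gives $k\le\sqrt{p_x(x_i)}/h$. The choice $h=p_x(x_i)^{1/4}$ yields \eqref{disp}.
\end{proof}

\begin{lemma}\label{local}
Let $\eta=N^{-\ep}$ with $0<\ep\le1/10$. Then w.o.p.
$$|G_{X_s}(w)-g_s(w)|\le N^{-1}\eta^{-5}\qquad\text{for all } s\le t,\ \Im w\ge\eta/2.$$
\end{lemma}

\begin{proof}
Write $G=G_{X_r}(w)$. It\^o's formula gives
\begin{equation}\label{itoA}
\frac1N\,d\log\chi_{X_r}(w)=\Bigl(-\frac{G^2}2+\frac{1-\beta}{2\beta N}G'\Bigr)dr-\frac1{\sqrt{\beta N^3}}\sum_i\frac{dB_{r,i}}{w-X_{r,i}}.
\end{equation}
Fix $z$, put $z_r:=\Phi_r(z)$, and consider the times with $\Im z_r\ge\eta/4$. The process $D_r:=G_{X_r}(z_r)-G_x(z)$ starts at $0$. Differentiating \eqref{itoA} in $w$, we get
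$$dD_r=-D_r\,G_{X_r}'(z_r)\,dr+O(N^{-1}\eta^{-3})\,dr+dM_r,$$
where $M$ has quadratic variation $O(N^{-2}\eta^{-4})$. So $\sup|M|\le N^{-1}\eta^{-3}$ w.o.p. Moreover,
$$|G_{X_r}'(z_r)|\le\frac{|\Im G_x(z)|+|D_r|}{\Im z_r},\qquad\int_0^s\frac{|\Im G_x(z)|}{\Im z_r}\,dr=\log\frac{\Im z}{\Im z_s}\le\log\frac C\eta,$$
because $|z_s-z|\le\sqrt s$. Gronwall's lemma, applied up to the first time with $|D_r|=\eta$, gives $|D_s|\le CN^{-1}\eta^{-4}$.

The function $D_s$ is Lipschitz in $z$ with a constant $\eta^{-C}$. A net of polynomial size thus extends the bound to all $z$ within distance $N$ of some $x_i$. For the other $z$, both terms of $D_s$ are $O(1/N)$ by \eqref{disp}.
\end{proof}

From now on let $Y$ solve \eqref{A} with start in $y$ and with the same Brownian motion as $X$. Put $u_s:=X_s-Y_s$ and $U_s:=U_{X_s,Y_s}$. The following estimate holds path by path.

\begin{lemma}\label{max}
Let $0<\delta\le\eta/4$ and $k>0$. Assume that
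$$|\Im G_{X_s}(w)|\ge k\eta,\qquad|\Im U_s(w)|\le\delta\,|\Im G_{X_s}(w)|$$
for $s\in[s_1,s_2]$ and all $w=a+\ii\eta$ with $a$ between $X_{s,i}$ and $Y_{s,i}$ for some $i$. Then
$$\|u_{s_2}\|_\infty\le2\delta+e^{-k(s_2-s_1)}\|u_{s_1}\|_\infty.$$
\end{lemma}

\begin{proof}
We omit $s$. Let $A_X(a):=\frac1N\sum_j\arctan\frac{a-X_j}\eta$, and define $A_Y$ likewise. Then
$$A_X'(a)=|\Im G_X(a+\ii\eta)|,\qquad|A_X''|\le A_X'/\eta,\qquad(A_X-A_Y)(a)=\Im U(a+\ii\eta).$$
The function $\|u\|_\infty$ is absolutely continuous. Suppose that $u_i=\|u\|_\infty\ge2\delta$ at a time without collisions; the case $u_i=-\|u\|_\infty$ is symmetric. For $j\ne i$ we have $X_i-X_j\ge Y_i-Y_j$, and both sides have the same sign. The function $r\mapsto1/r+\eta^{-1}\arctan(r/\eta)$ decreases on both half-lines. Hence
$$\eta\,\dot u_i\le A_Y(Y_i)-A_X(X_i)\le\delta A_X'(Y_i)-\int_{Y_i}^{X_i}A_X'(a)\,da.$$
The integral over $[Y_i,Y_i+2\delta]$ is at least $2\delta e^{-1/2}A_X'(Y_i)$ and absorbs the first term. Thus $\dot u_i\le-k(u_i-2\delta)$, and the lemma follows.
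\end{proof}

\begin{theorem}\label{forgetA}
Let $\beta,t>0$, and let $x,y$ be matched. Then
$$\|P_t(x,\cdot)-P_t(y,\cdot)\|_{TV}\to0.$$
\end{theorem}

\begin{proof}
Put $\Lambda_s:=\Lambda[\lambda_s]$. By semicontinuity there is $t_0<t$ such that $\Lambda_{t_0}$ contains a fixed neighborhood of $K$ for large $N$. Fix $t_0<t_1<t_2<t_3<t_4<t$. Then $\lambda_{t_j}\le(1-c)\lambda_{t_{j+1}}$. Define
$$]\xi_s^-,\xi_s^+[\ :=\Lambda_{\max(s,t_0)}\cap\R,\qquad J_s:=[\Phi_s(\xi_s^-),\Phi_s(\xi_s^+)].$$
Let $\eta:=N^{-\ep}$. All exponents of $\eta$ below are absolute constants, and we take $\ep$ so small that all factors $\eta^{-C}$ are at most $N^{1/10}$.

We call $(s,w)$ \emph{admissible} if $s\in[t_1,t]$ and $w=a+\ii\eta$ with $\dist(a,J_s)\le\eta$. We then put $z:=\Psi_s(w)$ and $z_r:=\Phi_r(z)$ for $r\le s$. These points are bounded, and they satisfy $z\notin\Lambda_s$ and $\Im z_r\ge\Im w$.

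\emph{Step 1.} We establish four facts. The first three hold w.o.p.
\begin{enumerate}
\item[(I)] For all $r\le t$, all particles of $X_r$ and $Y_r$ are within distance $\eta$ of $J_r$.
\item[(II)] For admissible $(s,w)$ we have $|\Im G_{X_s}(w)|\ge c\Im z$ and $\Im z\ge c\sqrt\eta$.
\item[(III)] For admissible $(s,w)$ we have $U_s(w)=U_0(z_0)+M_s(z)+O(N^{-2}\eta^{-C})$ with
$$M_s(z)=N^{-3/2}\sum_i\int_0^su_{r,i}\,h_{r,i}(z_r)\,dB_{r,i}.$$
The $h_{r,i}$ are real rational functions. On bounded sets they are at most $C$ times the inverse square of the distance from the particles.
\item[(IV)] We have $|u_0|^2=o(N)$, and $NU_0\circ\Phi_0\to0$ uniformly on a fixed neighborhood of $\C\setminus\Lambda_{t_1}$.
\end{enumerate}

Fact (I) follows from \eqref{bar} with $i=1$, $a=\xi_r^+$ and from its mirror image, since $G_y-G_x=o(1/N)$ at $\xi_r^\pm$. Fact (II) follows from Lemmas \ref{geo}(1) and \ref{local}, since $s|\Im g_s(w)|=\Im z-\eta$. Fact (IV) is the assumption, since $\Phi_0$ is the identity.

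For (III), note that $|\Psi_r'|\le C/\eta$ near $z_r$ by \eqref{Phi}. So $\Psi_r$ maps the disc of radius $\eta^2$ about $z_r$ into a set which stays away from $K$. There $\Phi^y_r-\Phi_r$ and $G_y-G_x$ are $o(1/N)$. Hence $g^y_r-g_r=O(N^{-1}\eta^{-C})$ on the disc. By Lemma \ref{local} and Cauchy's estimate, the functions
\begin{equation}\label{small}
G_{X_r}-g_r,\qquad G_{Y_r}-g_r,\qquad U_r',\qquad U_r''
\end{equation}
are all $O(N^{-1}\eta^{-C})$ at $z_r$. As $\dot z_r=g_r(z_r)$, equation \eqref{itoA} gives
$$d\bigl(U_r(z_r)\bigr)=\Bigl(\tfrac12(2g_r-G_{X_r}-G_{Y_r})U_r'+\frac{1-\beta}{2\beta N}U_r''\Bigr)(z_r)\,dr+dM_r(z)$$
with $h_{r,i}(w)=\beta^{-1/2}(w-X_{r,i})^{-1}(w-Y_{r,i})^{-1}$. This proves (III).

\emph{Step 2.} We stop all martingales when (I) first fails. The following estimates hold with probability tending to one. By the last identity, $M_s(z)$ is Lipschitz in $z$ with a polynomial constant. Bounds which hold w.o.p.\ for each $z$ therefore hold uniformly in $z$.

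Since $|u_r|\le|u_0|\le\sqrt N$, the quadratic variation of $M(z)$ is at most $N^{-2}\eta^{-C}$. Thus $|U_s(w)|\le N^{-1}\eta^{-C}$ for all admissible $(s,w)$. By (I) and (II), Lemma \ref{max} applies on $[t_1,t_2]$ with $\delta=N^{-2/3}$ and $k=c\eta^{-1/2}$. It gives $|u_{t_2}|\le1$. Hence $|u_r|\le1$ for $r\ge t_2$, and the same martingale estimate now yields
\begin{equation}\label{late}
|M_s(z)-M_{t_2}(z)|\le N^{-3/2}\eta^{-C}\qquad(s\ge t_2).
\end{equation}

The term $M_{t_2}$ must be estimated without any loss in $\eta$. Let $\mathcal U$ be the intersection of a large disc about $0$ with a small fixed neighborhood of $\C\setminus\Lambda_{t_3}$. By Lemma \ref{geo}(2) with $\lambda=\lambda_{t_2}$ and $\tilde\lambda=\lambda_r$, the functions $h_{r,i}\circ\Phi_r$ are holomorphic and uniformly bounded on $\mathcal U$ for $r\le t_2$. The It\^o isometry in the Hilbert space of square-integrable holomorphic functions on $\mathcal U$ gives, conditionally on the starting points,
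$$\E\,\|M_{t_2}\|_{L^2(\mathcal U)}^2\le CN^{-3}|u_0|^2=o(N^{-2}).$$
Together with (IV), this shows that $U_0\circ\Phi_0+M_{t_2}$ is $o(1/N)$ on discs of a fixed radius about the points $z$ which belong to admissible pairs with $s\ge t_3$. This function is holomorphic and real on the real axis. Its imaginary part at $z$ is therefore $o(1/N)\Im z$. By (II), (III), and \eqref{late},
$$|\Im U_s(w)|\le o(1/N)\,|\Im G_{X_s}(w)|$$
for all admissible pairs with $s\ge t_3$.

Lemma \ref{max} on $[t_3,t_4]$ now shows that $N\|u_{t_4}\|_\infty\to0$ in probability. By the Markov property and \eqref{TV}, the total variation distance at time $t$ is at most $\E\min(1,CN\|u_{t_4}\|_\infty)$, which tends to $0$.
\end{proof}

We can now prove the main result for case A.

\begin{theorem}\label{mainA}
Let $\beta,t>0$ and $z\in\C^+$.
\begin{enumerate}
\item There are estimators $\hat x,\hat G$ based on $X_t$, not depending on $\beta$, which satisfy \eqref{upper} uniformly in $x\in C_N^A$.
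\item For every nonempty weakly open set $V$ of probability measures on $\R$,
\begin{align*}
\inf_{\hat x}\sup_{x:\,\mu_x\in V}\E_x\,d(\hat x,x)&=\frac{\sup_{\mu\in V}\mathcal C(\mu)+o(1)}{\log N},\\
\inf_{\hat G}\sup_{x:\,\mu_x\in V}\E_x|\hat G-G_x(z)|&=N^{-\inf_{\mu\in V}\omega_\mu(z)+o(1)},
\end{align*}
where the infima on the left run over all estimators based on $X_t$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix a small $\delta>0$. By \eqref{Phi} and \eqref{shift} there is $\eta_0>0$ such that $\Im\Phi_t^y(\zeta)\ge\eta_0$ whenever $\Im\zeta\ge v_y(\Re\zeta)+\delta$. Let $\bar X$ be $X_t$ rounded to the grid $N^{-2}\mathbb Z$. Our estimators depend on $\bar X$ only, so they are measurable. Put $\hat\Psi(w):=w-tG_{\bar X}(w)$, and let $\mathcal S$ be the set of all $y$ with
\begin{gather}
|\hat\Psi(w)-\Psi_t^y(w)|\le N^{-1+\delta/2}\qquad(\Im w\ge\eta_0),\label{conf}\\
|\bar X_i-y_i|\le(1+t)\,p_y(y_i)^{1/4}+N^{-1/4}\qquad(1\le i\le N).\label{conf2}
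\end{gather}
By Lemmas \ref{barrier} and \ref{local}, the true parameter lies in $\mathcal S$ w.o.p.

We check the assumptions of Proposition \ref{recover}. Let $x,y\in\mathcal S$ and $\Im\zeta\ge v_y(\Re\zeta)+\delta$. By \eqref{conf}, the point $\zeta':=\Psi_t^x(\Phi_t^y(\zeta))$ satisfies $|\zeta-\zeta'|\le2N^{-1+\delta/2}$. Hence
\begin{equation}\label{stab}
|\Phi_t^x(\zeta)-\Phi_t^y(\zeta)|=|\Phi_t^x(\zeta)-\Phi_t^x(\zeta')|\le C_\delta N^{-1+\delta/2}.
\end{equation}
The left side is $t|G_x(\zeta)-G_y(\zeta)|$. By symmetry, $x$ and $y$ are $\delta$-close.

By \eqref{conf2}, $\|x-y\|_\infty\le2t+4$. Thus $p_x(x_i)$ and $p_y(y_i)$ are at most $Cp_y(b)$ for all $b$ between $x_i$ and $y_i$. The set $E:=\{p_y\ge L^{-8}\}$ has measure at most $\pi L^8$. If the segment from $x_i$ to $y_i$ is not contained in $E$, then \eqref{conf2} gives $|x_i-y_i|\le CL^{-2}$. So (a) and (b) hold with $H$ depending on $t$ only.

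We take $\hat x$ and $\hat G:=G_y(z)$ from Proposition \ref{recover}, and $\hat x:=\bar X$, $\hat G:=0$ if $\mathcal S$ is empty. The two losses are always bounded by $C+Z$ and $2/\Im z$. The event that $\mathcal S$ misses the true parameter is therefore negligible, and we obtain \eqref{upper} with $2\ep$ in place of $o(1)$. Letting $\ep$ and $\beta_0$ tend to $0$ slowly with $N$ proves (1) and the upper bounds in (2).

For any $x,y$ and any estimator, the triangle inequality gives
$$\E_x\,d(\hat x,x)+\E_y\,d(\hat x,y)\ge d(x,y)\bigl(1-\|P_t(x,\cdot)-P_t(y,\cdot)\|_{TV}\bigr),$$
and likewise for $\hat G$. The lower bounds thus follow from Proposition \ref{pairs} and Theorem \ref{forgetA}.
\end{proof}

We return to the martingales of \cite{KVW}, whose expectations are the numbers $e_k(x)$.

\begin{corollary}\label{number}
Let $\mu$ be a probability measure on $I=[-1,1]$ with $I\subset\Lambda_\mu$. Let $r>1$ be the sum of the semiaxes of the largest open ellipse in $\Lambda_\mu$ with foci $\pm1$. Consider sequences $x,y\in C_N^A\cap I^N$ with $\mu_x\to\mu$ and
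$$e_k(x)=e_k(y)\qquad\text{for }k\le\alpha\log N.$$
If $\alpha>1/\log r$, then $\|P_t(x,\cdot)-P_t(y,\cdot)\|_{TV}\to0$ for all such sequences. If $0<\alpha<1/\log r$, then this distance tends to $1$ for some such sequences.
\end{corollary}

\begin{proof}
Let $m:=\lfloor\alpha L\rfloor+1$. By Newton's identities, $\mu_x$ and $\mu_y$ have the same moments of order below $m$. The Chebyshev expansion of $1/(z-a)$ gives $G_x-G_y=O(r_1^{-m})$ outside the confocal ellipse with sum of semiaxes $r_1$. If $\alpha\log r>1$ and $r_1<r$ is close to $r$, this is $o(1/N)$. So $x,y$ are matched, and Theorem \ref{forgetA} applies.

Now let $\alpha\log r<1$. Let $T_m$ be the Chebyshev polynomial and $l:=\lfloor N/m^2\rfloor$. Take $\chi_x,\chi_y$ proportional to $Q\cdot(T_m\mp1)^l$, where the $N-lm$ zeros of $Q$ lie in $I$ and have the limit distribution $\mu$. Since $\chi_x/\chi_y=1+O(z^{-m})$ at $\infty$, the $e_k$ agree for $k<m$. Also
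$$G_x-G_y=\frac lN\cdot\frac{2T_m'}{T_m^2-1}.$$
This has modulus at least $N^{-1+c}$ at a point slightly above a contact point of the largest ellipse with $\partial\Lambda_\mu$ in $\C^+\cup\R$. For small $\delta$, the parameters $x,y$ are therefore not $\delta$-close, and they cannot both lie in the set $\mathcal S$ of the preceding proof. The event $\{x\in\mathcal S\}$ separates the two laws.
\end{proof}

\begin{remark}
For $\mu=\delta_0$, the set $\Lambda_\mu$ is the disc of radius $\sqrt t$. Hence $\mathcal C(\mu)=\pi^2\sqrt t/8$ and $\omega_\mu(\ii h)=\frac4\pi\arctan(h/\sqrt t)$ for $h\le\sqrt t$. Every $\Lambda_\mu$ lies in the strip $|\Im z|<\sqrt t$, so $\rho_\mu\le4\sqrt t/\pi$. The minimax risk over all starting points is thus asymptotic to $c_*\sqrt t/\log N$, where $c_*\in[\pi^2/8,\pi/2]$ is the supremum of $\mathcal C$ for $t=1$.
\end{remark}

\begin{remark}
By the same example, $G_x(z)$ can be estimated at the rate $N^{-1+o(1)}$ uniformly in $x$ if and only if $\Im z\ge\sqrt t$. The method of \cite{M} needs $\Im z>2\sqrt t$, and its authors ask whether this height can be lowered. They consider random starting points and a different loss. Theorem \ref{mainA} settles the corresponding question for deterministic starting points.
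\end{remark}

\section{Bessel processes of type B}

We now turn to case B. Let $S$ be the sample covariance matrix for the parameter $x$, and let $G_S$ be the Cauchy transform of its spectral distribution. The map
$$\Phi(z):=(1-\gamma_N)z+\gamma_Nz^2G_x(z)$$
has the form of Section 2 with $\lambda=\gamma_Na^2\mu_x(da)$. The Marchenko--Pastur law $\nu_x$ is the probability measure whose Cauchy transform $g$ satisfies
\begin{equation}\label{MP}
(1-\gamma_N)/w+\gamma_Ng(w)=1/\Psi(w).
\end{equation}
Lemmas \ref{barrier} and \ref{local} are replaced by the following known results.

\begin{lemma}\label{known}
\begin{enumerate}
\item For $f\in C^{18}$ with support in a fixed compact interval, the bias $\E\tr f(S)-N\int f\,d\nu_x$ is $O(\|f\|_{C^{18}})$ uniformly in $x\in[0,R]^N$. If $\mu_x\to\mu$, it has a limit which depends only on $f,\gamma,\mu$.
\item Let the $x_i$ lie in an interval $I\subset[c_0,R]$ whose $c_0$-neighborhood is contained in $\Lambda[\lambda]$. Then $\nu_x$ has the support $[\Phi(\xi^-),\Phi(\xi^+)]$. For fixed $\ep>0$, w.o.p.\ all eigenvalues of $S$ are within $N^{-2/3+\ep}$ of this interval, and
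$$|G_S(w)-g(w)|\le N^{-1+\ep}/\Im w\qquad(c_0\le|w|\le1/c_0,\ \Im w\ge N^{-1/2}).$$
\end{enumerate}
\end{lemma}

\begin{proof}
Part (1) is the real Gaussian case of Theorem 3 of \cite{NY}, together with the uniform bias bounds in Section 7 there.

Part (2) consists of the averaged local law and the rigidity theorem in Section 3 of \cite{KY}. We check their regularity conditions (Definition 2.7 there). The only real critical points of $\Phi$ are $\xi^\pm$, and they stay away from $I$. Both edges are at least $(1-\sqrt{\gamma_N})^2c_0$. By \eqref{MP}, the density at $\Phi(a+\ii v(a))$ is comparable to $v(a)$. It is thus bounded, so the two edges are separated. Finally, $v$ is bounded below near $I$, and elsewhere on $]\xi^-,\xi^+[$ the function $\kappa$ is smooth with $|\partial_a\kappa|\ge c$. So the density is bounded below away from the edges.
\end{proof}

\begin{theorem}\label{forgetB}
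In case B let $x,y$ be matched. Then the total variation distance between the two laws of the sample eigenvalues tends to $0$.
\end{theorem}

\begin{proof}
Fix a small $t\in\,]0,\min I[$. Let $\mathbf Z$ be a standard Gaussian $N\times n$ matrix, $\mathbf B$ an independent Brownian matrix, and $A_x:=\operatorname{diag}(x_i-t)^{1/2}$. The singular values $X_s$ of $(A_x\mathbf Z+\mathbf B_s)/\sqrt n$ solve \eqref{B}. Their squares are sample eigenvalues for the parameter $(x_i-t+s)_i$, so $X_t^2$ is our observation. Let $Y$ solve \eqref{B} with the same Brownian motion as $X$, starting from the singular values of $A_y\mathbf Z/\sqrt n$.

We put $u:=X-Y$, but we form $G_{X_s}$, $G_{Y_s}$, and $U_s$ with the squared coordinates, and we regard these as the particles. Put
$$\Phi_s(z):=(1-\gamma_N)(z-t+s)+\gamma_N(z-t+s)^2G_x(z).$$
These maps belong to the increasing family $\lambda_s:=\gamma_N(a-t+s)^2\mu_x(da)$. Let $g_s$ be the Marchenko--Pastur transform at time $s$. For $z\in\C^+$ and $z_s=\Phi_s(z)\in\C^+$, equation \eqref{MP} gives
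\begin{equation}\label{char}
\frac{1-\gamma_N}{z_s}+\gamma_Ng_s(z_s)=\frac1{z-t+s},\qquad\dot z_s=1-\gamma_N+2\gamma_Nz_sg_s(z_s).
\end{equation}

For all small $t$ and large $N$, the sets $\Lambda_0$ and $\Lambda_0^y$ contain one fixed neighborhood of $K$. We use the notation of the proof of Theorem \ref{forgetA} with $t_0=0$. The admissible points are now $w=(a+\ii\eta)^2$ with $a>0$ and $\dist(a^2,J_s)\le\eta$. Here $a$ is bounded away from $0$ and $\infty$, so $\Im w$ is comparable to $\eta$. Since $|z_r-w|\le Ct$, the $z_r$ stay away from $0$ if $t$ is small. Lemma \ref{known}(2) applies to both processes. It holds for all times at once, by a polynomial time grid and the H\"older continuity of $\mathbf B$. We verify (I)--(IV), where (IV) holds in probability.

(I) For $X$ this is Lemma \ref{known}(2). The right edge for $Y_r$ is the minimum of $\Phi_r^y$ to the right of $I$. It is thus at most $\Phi_r^y(\xi_r^+)=\Phi_r(\xi_r^+)+o(1/N)$. The left edge is treated in the same way.

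(II) Lemma \ref{geo}(1) gives $\Im z\ge c\sqrt\eta$. By \eqref{char}, $|\Im g_s(w)|\ge c\Im z-C\eta$. We then apply the local law.

(III) The bounds on the functions \eqref{small} follow as before, now from \eqref{char} and Lemma \ref{known}(2). With $G=G_{X_r}(w)$, It\^o's formula gives
\begin{align*}
\frac1N\sum_id\log(w-X_{r,i}^2)={}&\Bigl(-(1-\gamma_N)G-\gamma_NwG^2+\frac{G+wG'}n\Bigr)dr\\
&-\frac2{N\sqrt n}\sum_i\frac{X_{r,i}\,dB_{r,i}}{w-X_{r,i}^2}.
\end{align*}
By \eqref{char}, the drift of $U_r(z_r)$ is therefore
$$\gamma_Nz_r(2g_r-G_{X_r}-G_{Y_r})U_r'+(U_r'+z_rU_r'')/n=O(N^{-2}\eta^{-C}).$$
The martingale has the required form with
$$h_{r,i}(w)=\frac{2\sqrt{\gamma_N}\,(w+X_{r,i}Y_{r,i})}{(w-X_{r,i}^2)(w-Y_{r,i}^2)}.$$

(IV) The Hoffman--Wielandt inequality gives $\E|u_0|^2\le\|A_x-A_y\|_{HS}^2=o(N)$. By Lemma \ref{geo}(2), $\Phi_0$ maps a neighborhood of $\C\setminus\Lambda_{t_1}$ to points at distance at least $c$ from $J_0$. The intervals $J_0$ converge. Fix a rectangle $\Gamma$ closely around their limit, away from $0$. By (I), Cauchy's formula, and integration from $\infty$, it suffices to show that
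\begin{equation}\label{contour}
N\int_\Gamma|G_{Y_0}-G_{X_0}|\,|dw|\to0\quad\text{in probability}.
\end{equation}

Since $\Phi_0^y-\Phi_0=o(1/N)$ on bounded sets away from $K$, \eqref{char} gives $g_0^y-g_0=o(1/N)$ on the part of $\Gamma$ with $|\Im w|\ge1/N$. By Lipschitz continuity, this difference is $O(1/N)$ on the rest of $\Gamma$.

For $w\in\Gamma$ let $f(a):=\phi(a)/(w-a)$, with a smooth cutoff $\phi$ supported inside $\Gamma$ and equal to $1$ near $J_0$. W.o.p.\ the quantity $N(G_{Y_0}-G_{X_0})(w)$ equals
$$W:=\sum_i\bigl(f(Y_{0,i}^2)-f(X_{0,i}^2)\bigr).$$
By Lemma \ref{known}(1), $\E W-N(g_0^y-g_0)(w)$ is bounded on $\Gamma$ and tends to $0$ pointwise.

For the variance we treat the real and imaginary parts of $f$ separately. The gradient of $\sum_if(X_{0,i}^2)$ in $\mathbf Z$ is $n^{-1/2}A_x\,k(A_x\mathbf Z/\sqrt n)$, where the odd function $k(a):=2af'(a^2)$ acts on singular values. As a matrix function, $k$ is bounded in operator norm and Lipschitz in the Hilbert--Schmidt norm. The Gaussian Poincar\'e inequality gives
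$$\operatorname{Var}W\le\frac Cn\|A_x-A_y\|_{HS}^2\,\E\bigl(1+\|\mathbf Z\|/\sqrt n\bigr)^2\to0.$$
Dominated convergence now proves \eqref{contour}.

It remains to transfer Lemma \ref{max}. If $u_i=\|u\|_\infty$, then also $X_i+X_j\ge Y_i+Y_j$ for all $j$. As $n-N\ge1$, the last term of \eqref{B} supplies the missing summand $j=i$, and its remainder contributes a nonpositive term to $\dot u_i$. So the proof of that lemma applies to the vectors $(X,-X)$ and $(Y,-Y)$ with $2N$ coordinates, with the rate $\gamma_Nk$ in place of $k$. Only points $a>0$ are used. At $a+\ii\eta$, the function $U$ of these vectors equals $U_s(w)/2$, and the imaginary part of their Cauchy transform has modulus at least $\frac a4|\Im G_{X_s}(w)|$.

Step 2 of the proof of Theorem \ref{forgetA} uses only (I)--(IV), the It\^o identity behind (III), Lemmas \ref{geo} and \ref{max}, and Theorem \ref{basic}. It therefore finishes the present proof as well.
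\end{proof}

\begin{theorem}\label{mainB}
In case B let $N/n\to\gamma\in\,]0,1[$, $R>0$, and $z\in\C^+$.
\begin{enumerate}
\item There are estimators $\hat x,\hat G$ which satisfy \eqref{upper} uniformly in $x\in C_N^A\cap[0,R]^N$.
\item Let $\mu$ be a probability measure on $[0,R/2]$, and let $V$ be a weak neighborhood of $\mu$. Then, with suprema over the parameters $x\in[0,R]^N$ with $\mu_x\in V$,
$$\inf_{\hat x}\sup_x\E_x\,d(\hat x,x)\ge\frac{\mathcal C(\mu)-o(1)}{\log N},\qquad\inf_{\hat G}\sup_x\E_x|\hat G-G_x(z)|\ge N^{-\omega_\mu(z)-o(1)}.$$
\end{enumerate}
\end{theorem}

\begin{proof}
Part (2) follows from Proposition \ref{pairs} and Theorem \ref{forgetB}, as in case A.

For (1) fix $\delta$. Since $\gamma_N\to\gamma$, \eqref{Phi} and \eqref{shift} again provide a constant $\eta_0$ as in the proof of Theorem \ref{mainA}. The spectrum of $S$ lies in $[0,5R]$ w.o.p., and so does the support of $\nu_x$. After multiplication by a fixed cutoff, the functions
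$$f_w(a):=\frac{w^2}{w-a}-w=a+\frac{a^2}{w-a}\qquad(\Im w\ge\eta_0)$$
are bounded in $C^{18}$. By the gradient formula above, $\tr f_w(S)$ is a Lipschitz function of the Gaussian entries with a bounded constant. Lemma \ref{known}(1), Gaussian concentration, and a net in the variable $1/w$ show that w.o.p.
$$|w|^2\,|G_S(w)-g(w)|\le N^{-1+\delta/4}\qquad(\Im w\ge\eta_0).$$
This is not affected by rounding the eigenvalues to $N^{-2}\mathbb Z$.

Define $1/\hat\Psi$ by the left side of \eqref{MP} with $G_S$ in place of $g$. Both $1/\hat\Psi$ and $1/\Psi$ are Cauchy transforms of probability measures on a fixed interval, so their moduli are at least $c/|w|$ for $\Im w\ge\eta_0$. Hence the true parameter lies w.o.p.\ in the set $\mathcal S$ of all parameters $y$ which satisfy \eqref{conf} with $\Psi^y$ in place of $\Psi^y_t$.

We have $\Phi^x(\zeta)-\Phi^y(\zeta)=\gamma_N\zeta^2(G_x-G_y)(\zeta)$. So \eqref{stab} shows that any two elements of $\mathcal S$ are $\delta$-close. The other assumptions of Proposition \ref{recover} hold with $E=[0,R]$. We take the estimators from that proposition, and the value $0$ if $\mathcal S$ is empty. Their losses are bounded, and we conclude as in case A.
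\end{proof}

\begin{remark}
In case B, and in case A with $\beta=1/2,1,2$, the lower bounds remain valid for estimators which see the whole data matrix, provided that the eigenvectors of the parameter matrix are unknown. Indeed, if these eigenvectors are Haar distributed, the data matrix can be simulated from the observed eigenvalues.
\end{remark}

\begin{remark}
The assumptions $\gamma<1$ and $\operatorname{supp}\mu\subset[0,R/2]$ guarantee that $\Lambda_\mu\cap\R$ lies in the permitted range $[0,R]$, as Proposition \ref{pairs} requires. We do not determine the sharp constant when this inclusion fails.
\end{remark}

\end{document}
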